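# Sharp bounds for spatial truncation in the ergodic control of jump diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss incurred in the ergodic control of a nondegenerate diffusion with compound Poisson jumps when a fixed stabilizing control is imposed outside a ball of radius $R$. Arapostathis, Pang and Zheng showed that the loss vanishes as $R\to\infty$ if the Lyapunov function of this control is $O(F)$, where $F$ is a coercive function controlled by the running cost. Under their structural hypotheses and a moment condition on the jumps, we allow Lyapunov functions of size $FL(F)$, with $L$ nondecreasing and smoothly slowly varying. We show that the loss vanishes, at an explicit rate, whenever $\int^\infty dt/(tL(t))=\infty$.

In every dimension $d\ge2$, examples with additive noise, no jumps and running cost $|x|^2$ show that this integral test cannot be improved. Neither can the constant in the exponent of our rate for diffusion matrices of sublinear growth. For parallel server networks with cost of degree $m$ and jump tails of order $s^{-q}$, $q>m\vee2$, the loss is of exact order $R^{m-q}$ if the imposed control is constant, has a Lyapunov function of degree $m$, and is not optimal for the fluid model.

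## 1. Introduction

An ergodic control problem on $\mathbb R^d$ is often approximated by fixing a stabilizing control outside a ball $B_R$ and optimizing only inside. This *spatial truncation* is a key step in proofs of asymptotic optimality for many-server networks [1, 2]. It was also used in [3] to obtain a verification theorem for bounded costs.

For diffusions with compound Poisson jumps, convergence of the truncated values was proved by Arapostathis, Pang and Zheng [4, Section 7], building on [5]. Their result gives no rate. It requires the imposed control to have a Lyapunov function that grows no faster than a coercive modification $F$ of the running cost. For discrete queueing systems, error bounds for a similar scheme appear in [6], under a drift hypothesis on the optimal truncated policies themselves. Bounds for uncontrolled chains are in [7].

We determine how far the result of [4] extends. Suppose that the Lyapunov functions are bounded by $FL(F)$, where $L$ is nondecreasing and slowly varying, and that the jumps have the corresponding moment. Theorem 4.1 shows that truncation converges if
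$$\int_1^\infty\frac{dt}{tL(t)}=\infty .\tag{1.1}$$
Theorem 5.1 gives a counterexample in each dimension $d\geq2$ whenever (1.1) fails. Thus growth $F\log F$ is admissible, and growth $F(\log F)^{1+\epsilon}$ is not. In particular, [4, Corollary 7.1] does not hold under a Foster–Lyapunov inequality alone. The same construction shows that the verification theorem of [3] does not extend to the cost $|x|^2$ (Corollary 5.1).

The two theorems also identify the worst-case rate. Suppose that the drift changes $\log F$ at speed at most $\kappa$, the diffusion matrix grows sublinearly, and the jumps have all moments. Then, for every $\gamma<2$, the error is at most a constant multiple of
$$\exp\Big(-\gamma\int_1^{S_R}\frac{dt}{t(\kappa L(t)-1)}\Big),\qquad S_R:=\inf_{|x|\ge R}F(x).$$
For $d\ge2$ this statement is false for every $\gamma>2$. For constant $L$, which is the case treated in [4], the worst-case error is therefore polynomial, even without jumps.

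The networks that motivate [4] have additive noise and globally Lipschitz drift. For such models, with constant $L$, Theorem 6.1 bounds the error by a tail moment of the jumps, up to a term smaller than any power of $R$. Theorem 6.2 gives a lower bound, matching for power tails, when the imposed control is constant and not fluid optimal.

The tail inequality behind Theorem 4.1 is a probabilistic analogue of hole filling [8]. The counterexample is modeled on doubling strategies in gambling. Section 6 borrows the fluid-scale view of stability and of relative value functions from [9, 10].

### 1.1. Organization of the paper

Section 2 sets up the problem, and Section 3 describes models to which it applies. The upper bound is proved in Section 4 and shown to be sharp in Section 5. Section 6 treats Lipschitz data.

### 1.2. Notation

We write $B_R$ for the open ball of radius $R$ about the origin, and $\pi(f)=\int f\,d\pi$. A function is *coercive* if its sublevel sets are bounded. The letters $c,C$ denote positive constants that may change from line to line and never depend on $R$. Results of [4] are numbered as in its arXiv version.

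## 2. The model and assumptions

Consider
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t+dJ_t$$
in $\mathbb R^d$. Here $W$ is a Wiener process, and $J$ is an independent compound Poisson process. Its Lévy measure $\nu$ is finite, possibly zero, and has a second moment. The compensator is absorbed in $b$. Admissible controls are nonanticipative and take values in a compact metric space $\mathbb U$.

As in [4], the coefficients and the running cost $r\ge0$ are continuous, and locally Lipschitz in $x$ uniformly in $u$. The functions $b,\sigma$ grow at most linearly, and $\sigma$ is nonsingular. With $a=\frac12\sigma\sigma^{\mathsf T}$, the generator is
$$\mathcal A_uf(x)=a^{ij}(x)\partial_{ij}f(x)+\langle b(x,u),\nabla f(x)\rangle+\int\big(f(x+z)-f(x)\big)\,\nu(dz).$$
Itô's formula applies to $f\in W^{2,d}_{\rm loc}$ whenever $\int|f(\cdot+z)|\,\nu(dz)$ is locally bounded [4, (2.5)].

The following combines Assumptions 2.1 and 2.2 of [4].

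**Assumption 2.1.** There are a ball $B_\circ$ and nonnegative coercive functions $V_\circ,V\in C^2(\mathbb R^d)$ with these properties.

(a) For some open set $\mathcal K$ on which $r$ is coercive, and some continuous coercive $F_\circ\ge0$,
$$\mathcal A_uV_\circ\le \mathbf 1_{B_\circ}+r\ \text{ on }\mathcal K\times\mathbb U,\qquad \mathcal A_uV_\circ\le \mathbf 1_{B_\circ}-F_\circ\ \text{ on }\mathcal K^c\times\mathbb U .$$

(b) For some stable stationary Markov control $\hat v$, we have $\mathcal A_{\hat v}V\le C\mathbf 1_{B_\circ}-r_{\hat v}$.

### 2.1. The truncated problem

Stationary Markov controls may be relaxed. Let $\mathscr G$ be the set of ergodic occupation measures. It is the closed set of probability measures $\pi$ on $\mathbb R^d\times\mathbb U$ with $\pi(\mathcal Af)=0$ for all $f\in C_c^2$. The optimal ergodic value is $\varrho_*=\min_{\pi\in\mathscr G}\pi(r)$; see [4, Section 4].

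Let $\mathscr G_R\subset\mathscr G$ consist of the measures whose control agrees with $\hat v$ on $B_R^c$. The *truncation error* is the nonincreasing function
$$e(R):=\inf_{\pi\in\mathscr G_R}\pi(r)-\varrho_* .$$

A *gauge* is a smooth nondecreasing function $L:[1,\infty)\to(0,\infty)$ such that $tL'/L$ and $t^2L''/L$ tend to zero at infinity. Set $\Psi(t):=tL(t)$. Then $L(t)=O(t^\epsilon)$ for every $\epsilon>0$, and $\Psi(\lambda t)/\Psi(t)\to\lambda$ for every $\lambda>0$.

**Assumption 2.2.** There are $m\ge1$, a gauge $L$, and a coercive $F\in C^2(\mathbb R^d)$ such that

(i) $1\le F\le C(1+|x|^m)$ and $|x||\nabla F|+|x|^2\|\nabla^2F\|\le CF$;

(ii) $\mathcal A_uV_\circ\le C+r-F$ on $\mathbb R^d\times\mathbb U$;

(iii) $V+V_\circ\le\Psi(F)+C$;

(iv) $\int\Psi(\hat z)\,\nu(dz)<\infty$, where $\hat z:=1+|z|^m$.

By (ii), Itô's formula and the ergodic theorem, $\pi(F)\le C+\pi(r)$ for all $\pi\in\mathscr G$. Fix any $\kappa$ such that
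$$\limsup_{|x|\to\infty}\ \max_u\frac{|\langle b(x,u),\nabla F(x)\rangle|}{F(x)}\le\kappa,\qquad \kappa L(1)>1,$$
and define
$$\Lambda(s):=\int_1^s\frac{dt}{t(\kappa L(t)-1)} .$$
Since $\kappa L-1\ge c(1+L)$, condition (1.1) is equivalent to $\Lambda(\infty)=\infty$.

## 3. Examples

**Example 3.1.** If $F$ satisfies (i), $\nu$ satisfies (iv), and $r\ge F-C$, then Assumptions 2.1(a) and 2.2(ii) hold with $\mathcal K=\mathbb R^d$ and $V_\circ=c\log F$. The perturbed costs $r+\epsilon\widetilde F$ of [4, Theorem 7.1] are of this type, with $F=1+\epsilon\widetilde F$. The hypothesis of that theorem corresponds to a constant gauge.

**Example 3.2.** In the parallel server networks of [4, Section 3], $\sigma$ is constant and $\nu$ is carried by a ray $\{s\theta:s>0\}$, with $|\theta|=1$. The drift is a constant plus a function $b_\infty(x,u)$ that is globally Lipschitz and positively homogeneous of degree one in $x$. The cost is positively homogeneous of degree $m$ and satisfies
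$$|r(x,u)-r(y,u)|\le C(1+|x|+|y|)^{m-1}|x-y|.\tag{3.1}$$
By [4, Lemma 3.1 and Remark 3.1], Assumption 2.1 holds with a constant control $\hat v\equiv\bar u$ and with $V_\circ,V,F_\circ$ of degree $m$. Moreover, $r\ge c|x|^m$ on $\mathcal K$. After halving $V_\circ$, Assumption 2.2 therefore holds with $F=1+c(1+|x|^2)^{m/2}$ and a constant gauge, provided $\nu$ has an $m$th moment.

## 4. An upper bound for the truncation error

Assumptions 2.1 and 2.2 are in force in this section. By [4, Theorem 5.2(a)], there is a function $V_*$, belonging to $W^{2,p}_{\rm loc}$ for all $p>1$, with $V_*^-=o(V_\circ)$ and
$$\min_u\,[\mathcal A_uV_*+r(\cdot,u)]=\varrho_*\quad\text{a.e.}\tag{4.1}$$
We add a constant so that $V_*\ge-V_\circ$, and we fix a measurable minimizing selector $v_*$.

**Lemma 4.1.** *We have $V_*\le V+C$.*

*Proof.* By [4, Theorems 5.1 and 5.2(a)], $V_*$ is, up to a constant, the locally uniform limit of $V_\alpha-V_\alpha(0)$ as $\alpha\downarrow0$. Here $V_\alpha$ is the discounted value, which is the increasing limit of the solutions $\psi_{\alpha,n}$ of the discounted equation in $B_n$ that vanish outside $B_n$.

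Apply Itô's formula to $e^{-\alpha t}\psi_{\alpha,n}$ and to $V$ under $\hat v$, up to the exit from $B_n\setminus\bar B_\circ$. This gives $\psi_{\alpha,n}\le V+\sup_{B_\circ}V_\alpha$. Subtract $V_\alpha(0)$ and pass to the limit. ∎

Both $\Phi_*:=V_*+V_\circ$ and $\hat\Phi:=V+V_\circ$ thus lie between $0$ and $\Psi(F)+C$. They satisfy
$$\mathcal A_{v_*}\Phi_*\le C-F,\qquad \mathcal A_{\hat v}\hat\Phi\le C-F.\tag{4.2}$$
Given $\eta\in(0,\frac12)$, take $s_0$ so large that $D:=\{F\le s_0\}$ contains $B_\circ$ and $C-F\le-(1-\eta)F$ outside $D$. Put
$$T:=\inf\{t\ge1:X_t\in D\},\qquad \tau_s:=\inf\{t\geq 0:F(X_t)>s\}.$$
The process spends at most one unit of time in $D$ before $T$. Hence, if $v_*$ is used after a stopping time $S\le T$, then
$$(1-\eta)\,\mathbb E\Big[\int_S^TF(X_t)\,dt\,\Big|\,\mathfrak F_S\Big]\le\Psi(F(X_S))+C.\tag{4.3}$$
The same holds for $\hat v$. In particular, $\mathbb E_x^{v_*}T\le C$ for $x\in D$. Define
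$$\mathcal E(x,s):=\mathbb E_x^{v_*}\big[\Psi(F(X_{\tau_s}));\ \tau_s<T\big].$$

**Lemma 4.2.** *For every probability measure $\lambda$ on $(s_0,S_R)$,*
$$e(R)\le C\sup_{x\in D}\int\mathcal E(x,s)\,\lambda(ds).$$

*Proof.* Call the supremum $\bar{\mathcal E}$. We may suppose it is finite. A *cycle* starts at $x\in D$ and draws an independent level $s$ with law $\lambda$. It uses $v_*$ until $\tau_s\wedge T$, and then $\hat v$ until $T$. Since $s<S_R$, the control is $\hat v(X_t)$ whenever $|X_t|\ge R$.

Apply Itô's formula to $V_*$ on $[0,\tau_s\wedge T]$, and to $V$ on $[\tau_s\wedge T,T]$. As $V_*$ is bounded on $D$ and $\varrho_*\ge0$, we get
$$\mathbb E_x\Big[\int_0^T(r-\varrho_*)\,dt+V_*(X_T)\Big]-V_*(x)\le\mathbb E_x\big[(V-V_*+C)(X_{\tau_s});\tau_s<T\big]\le C\bar{\mathcal E}.$$
Similarly, (4.2) bounds $\mathbb E_x\int_0^TF(X_t)\,dt$ uniformly on $D$.

Concatenate cycles, and let $T_n\ge n$ be the end of the $n$th. Define
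$$\pi_n(f):=\frac1{\mathbb ET_n}\,\mathbb E\int_0^{T_n}f(X_t,U_t)\,dt .$$
Then $\sup_n\pi_n(F)<\infty$ and $\pi_n(r)\le\varrho_*+C\bar{\mathcal E}+C/n$. Also $\pi_n(\mathcal Af)\to0$ for $f\in C_c^2$. So $\{\pi_n\}$ has a weak limit point $\pi\in\mathscr G$, and $\pi(r)\le\varrho_*+C\bar{\mathcal E}$.

By Krylov's estimate [11, Chapter 2], applied between jumps, the state marginals of the $\pi_n$ are uniformly absolutely continuous on each ball. Lusin's theorem then shows that the constraint that the control equal $\hat v$ on $B_R^c$ passes to the limit. Thus $\pi\in\mathscr G_R$. ∎

Assumption 2.2(i) gives $|\nabla\log F|\le C/|x|$. Consequently, for each $\eta>0$ there are $c_\eta,C_\eta$ such that
$$\begin{aligned}|F(x+z)-F(x)|&\le\eta F(x)&&\text{if }|z|\le c_\eta|x|,\\ F(x+z)+F(x)&\le C_\eta\hat z&&\text{if }|z|>c_\eta|x|.\end{aligned}\tag{4.4}$$
The next lemma says that an excursion pays for both its ascent and its descent. This is the source of the constant $2$ in the rate.

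**Lemma 4.3.** *Suppose $\sigma(x)=o(|x|)$. Under any admissible control, let $S$ be a stopping time with $\mathbb E_x\int_0^SF(X_t)\,dt<\infty$, and let $M=\sup_{t\le S}F(X_t)$. Then, for $\eta\in(0,1)$,*
$$(2-\eta)\,\mathbb E_xM\le F(x)+\mathbb E_xF(X_S)+\mathbb E_x\int_0^S\big((\kappa+\eta)F(X_t)+C'_\eta\big)\,dt,$$
*where $C_\eta'$ depends only on $\eta$ and the model. For general $\sigma$, the same holds with $\kappa+\eta$ replaced by a constant depending on $\eta$.*

*Proof.* Write $F(X_t)=F(x)+K_t+N_t$, where $N$ is a continuous local martingale and $K$ has finite variation and contains the jumps. By (4.4), $\int|F(x+z)-F(x)|\,\nu(dz)=o(F)$. Also $a^{ij}\partial_{ij}F=o(F)$. Hence the total variation $|K|_S$ satisfies
$$\mathbb E|K|_S\le\mathbb E\int_0^S\big((\kappa+\tfrac\eta2)F+C\big)\,dt .$$
With $N^*=\sup_{t\le S}|N_t|$, we have pathwise
$$2M-F(x)-F(X_S)\le|K|_S+3N^*.$$
Since $\langle N\rangle_S\le M\int_0^S|\sigma^{\mathsf T}\nabla F|^2F^{-1}dt$, the Davis and Young inequalities give
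$$3\,\mathbb EN^*\le\eta\,\mathbb EM+\frac C\eta\,\mathbb E\int_0^S\frac{|\sigma^{\mathsf T}\nabla F|^2}{F}\,dt .$$
The last integrand is $o(F)$. Stopping when $|N|$ reaches $n$, and using $M\le F(x)+|K|_S+N^*$, first shows that $\mathbb EM<\infty$. The three displays then prove the claim. For general $\sigma$, the terms involving $\sigma$ are $O(F)$ instead of $o(F)$. ∎

**Theorem 4.1.** *Grant Assumptions 2.1 and 2.2, and suppose $\sigma(x)=o(|x|)$. For every $\gamma\in(0,2)$ there is $C$ such that, for all large $R$,*
$$e(R)\le Ce^{-\gamma\Lambda(S_R)}\Big(1+\int\Psi(\hat z)\,e^{\gamma\Lambda(\hat z\wedge S_R)}\,\nu(dz)\Big).\tag{4.5}$$
*Without the condition on $\sigma$, (4.5) holds for some $\gamma>0$. In either case, (1.1) implies $e(R)\to0$.*

*Proof.* Fix $\gamma'\in(\gamma,2)$ and a small $\eta$. Choose $s_0$ so that, in addition, $C'_\eta\le\eta s_0$. Work under $v_*$, starting from $x\in D$. All constants below are uniform in $x$. With $M=\sup_{t\le T}F(X_t)$, set
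$$p(s):=\mathbb P_x(M>s),\qquad I(s):=\int_s^\infty p(t)\,dt,\qquad j(s):=\int\Psi(\hat z)\mathbf 1_{\{C_\eta\hat z>s\}}\,\nu(dz).$$
Lemma 4.3 and (4.3) give $I(s)\le\mathbb E_xM\le C$. For $s>s_0$, we have $\{M>s\}=\{\tau_s<T\}$.

By (4.4), the event $F(X_{\tau_s})>(1+\eta)s$ can occur only through a jump $z$ with $s<F(X_{\tau_s})\le C_\eta\hat z$. The compensation formula and $\mathbb E_xT\le C$ therefore yield
$$\mathbb E_x\big[\Psi(F(X_{\tau_s}));\ \tau_s<T,\ F(X_{\tau_s})>(1+\eta)s\big]\le Cj(s).\tag{4.6}$$
In particular,
$$\mathcal E(x,s)\le C\big(\Psi(s)p(s)+j(s)\big).\tag{4.7}$$

Apply Lemma 4.3 between $\tau_s$ and $T$, and then use (4.3) and (4.6). With $\kappa_\eta=(\kappa+2\eta)/(1-\eta)$, this gives
$$(2-\eta)\big(sp(s)+I(s)\big)\le\big[(1+\eta)s+\kappa_\eta\Psi((1+\eta)s)+C\big]p(s)+Cj(s).$$
Hence there is $s_1>s_0$ such that, for $s\ge s_1$,
$$(2-\eta)I(s)\le s\big[\kappa_\eta(1+2\eta)L(s)-1+3\eta\big]p(s)+Cj(s).$$
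Because $\kappa L-1\ge c(1+L)$, taking $\eta$ small enough gives
$$\gamma'I(s)\le s(\kappa L(s)-1)\,p(s)+Cj(s),\qquad s\ge s_1.\tag{4.8}$$
For general $\sigma$, the same argument gives (4.8) for some $\gamma'>0$, and we take $\gamma<\gamma'$.

Let $g=e^{\gamma\Lambda}$, and take all integrals below over $(s_1,S_R)$. Inequality (4.8) and integration by parts give, respectively,
$$\gamma'\!\int I\,dg\le\gamma\!\int pg\,ds+C\!\int j\,dg,\qquad \int pg\,ds\le C+\int I\,dg .$$
As $\gamma<\gamma'$, it follows that $\int pg\,ds\le C(1+\int j\,dg)$. Since $\Psi\,dg\le Cg\,ds$, (4.7) implies
$$\int\mathcal E(x,s)\,dg(s)\le C\Big(1+\int j\,dg\Big).$$
By Fubini's theorem and $g(C_\eta s)\le Cg(s)$,
$$\int j\,dg\le C\int_{\mathbb R^d}\Psi(\hat z)\,g(\hat z\wedge S_R)\,\nu(dz).$$
If $S_R\ge2s_1$, then $g(S_R)-g(s_1)\ge c\,g(S_R)$. Lemma 4.2, with $\lambda$ proportional to $dg$, now gives (4.5). The last assertion follows by dominated convergence. ∎

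If $\nu$ has moments of all orders, the integral in (4.5) is bounded in $R$. This gives the rate stated in the introduction.

## 5. Sharpness of the upper bound

We perturb an Ornstein–Uhlenbeck process along a thin lane. Under the control $0$, the lane carries the state outward at full speed until it falls out and returns. Under the control $1$, the lane holds the state and brings it back slowly. A controller who must use $1$ outside $B_R$ can postpone the slow return but cannot avoid it.

### 5.1. The construction

Let $d\ge2$, $\sigma=\sqrt2\,I$, $\nu=0$, $\mathbb U=[0,1]$, $\hat v\equiv1$, and $r(x)=|x|^2$. Write $x=(y,\xi,x')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Fix a gauge $L$ with $2L(1)>1$, and $\epsilon\in(0,1)$. Choose $\delta\in[0,\frac14)$ so small that
$$\ell(y):=(1-3\delta)L(y^2)-\tfrac12\ \ge\ \frac{2L(y^2)-1}{2(1+\epsilon)},\qquad y\ge1.\tag{5.1}$$
Put $\beta:=2+y\ell'/\ell$, which is bounded and at least $2$. Let $\vartheta(y)$ be smooth and nondecreasing, equal to $0$ for $y\le\frac32$ and to $1$ for $y\ge2$. Set $w:=\vartheta y^2\ell$, extended by zero.

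For a large $N$ to be chosen, let
$$\phi(\xi):=e^{-P(\xi)},\qquad P(\xi):=\frac{(N\xi)^4}{1-(N\xi)^2},\qquad |\xi|<1/N,$$
and let $\phi=0$ elsewhere. Put $f:=\phi''-\xi\phi'$. Inspection near $0$ and $\pm1/N$ shows that
$$|f|\le C|\phi'|^{1/2},\qquad\text{and}\qquad \phi\le C_a|\phi'|\ \text{ on }\{|\xi|\ge a\}\text{ for each }a>0.\tag{5.2}$$
Define
$$Z:=w\phi,\qquad \Gamma:=\tfrac12|x|^2+Z,\qquad k:=\phi\Big(\frac2\ell+\beta(2\phi-1)\Big),\qquad \omega:=\frac1{1+y^2\phi'^2}.$$
The drift is given by $b_i=-x_i$ for $i\ge3$, and
$$b_2:=-\xi-\vartheta\,\big(f+(1-u)k\big)\,y^2\phi'\omega,$$
$$b_1:=-\frac{(1-u\delta\vartheta)y^2+w(\phi''+b_2\phi')+w''\phi+\xi(\xi+b_2)}{y+w'\phi}$$
for $y\ge1$. For $y\le1$ we set $b=-x$. The drift is smooth and affine in $u$. The formula for $b_1$ is chosen so that
$$\mathcal A_u\Gamma+|x|^2=d+u\delta\vartheta y^2\qquad\text{on }\mathbb R^d\times\mathbb U .\tag{5.3}$$

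Below, $O(\cdot)$ and $o(\cdot)$ refer to $y\to\infty$ and are uniform in the other variables. The function $b_2+\xi$ vanishes for $|\xi|\ge1/N$ and is $O(y)$. Let $\mathcal L_u:=\partial_\xi^2+b_2\partial_\xi$. For $y\ge2$, (5.2) gives
$$\mathcal L_u\phi=f\omega-(1-u)(1-\omega)k,\qquad f\omega=O(y^{-1/2}).\tag{5.4}$$
Write $b_1=\alpha_uy$. Since $\ell k-1=(2\phi-1)(1+\beta\ell\phi)$, and $\ell$ grows more slowly than any power,
$$\begin{aligned}\alpha_0&=2\phi-1-\frac{\ell k\omega}{1+\beta\ell\phi}+O(y^{-1/3})\\&=(1-\omega)(2\phi-1)-\frac{\omega}{1+\beta\ell\phi}+O(y^{-1/3}),\\ \alpha_1&=\frac{-1+\delta+O(y^{-1/3})}{1+\beta\ell\phi}.\end{aligned}\tag{5.5}$$
Thus $|\alpha_u|\le1+o(1)$. So $b$ has linear growth, and we may take $\kappa=2$ for $F=1+|x|^2$. Subtracting $\mathcal A_u(\frac12|x|^2)$ from (5.3) gives
$$\mathcal A_uZ=-(1+\alpha_u-u\delta)y^2+O(y).\tag{5.6}$$

By (5.3), $\mathcal A_u\Gamma\le d-(1-\delta)|x|^2$. Every stationary Markov control is therefore stable, $\pi(|x|^2)\le d/(1-\delta)$ on $\mathscr G$, and $\mathscr G$ is compact. The control $0$ shows that $\varrho_*\le d$.

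Finally, $\Gamma\le(1-3\delta)|x|^2L(|x|^2)$ for $|x|\ge1$. Hence, if $\delta>0$, Assumptions 2.1 and 2.2 hold with the gauge $L$, with $V=\Gamma/(1-2\delta)$, $V_\circ=c\log F$, and $\mathcal K=\mathbb R^d$.

### 5.2. The lower bound

Let
$$g(y):=\exp\Big(2(1+\epsilon)\int_1^y\frac{dt}{t\,\ell(t)}\Big).$$

**Lemma 5.1.** *If $N$ is large enough, there are a smooth function $H(y,\xi)$, vanishing for $y\le2$, and a nonzero $h\in C_c(\mathbb R^d)$ with $h\ge0$, such that*
$$\mathcal A_uH\ge h-Cu\,\vartheta gy^2\qquad\text{on }\mathbb R^d\times\mathbb U.$$
*Moreover, for $y\ge2$,*
$$0\le H\le gZ,\qquad gZ-H\le Cgy^2,\qquad |\partial_yH|\le Cgy\ell .$$

*Proof.* We start from $H_0:=g\,(Z-y^2q)$ on $\{y\ge2\}$, where $q:=\eta\sqrt\phi-\zeta$. The number $\eta>0$ and the function $\zeta(\xi)\le0$ are chosen below. With $\tilde\beta:=2+2(1+\epsilon)/\ell$, (5.6) gives
$$\frac{\mathcal A_uH_0}{gy^2}=\big[-1-\alpha_u+u\delta+2(1+\epsilon)\alpha_u\phi\big]-(\mathcal L_u+\alpha_u\tilde\beta)q+O(y^{-1}).\tag{5.7}$$
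On $\{H_0>0\}$ we have $\phi>\eta^2/\ell^2$. Every $O(y^{-1/3})$ term is therefore $o(\phi)$ on this set. We shall also use the identity
$$\mathcal L_u\sqrt\phi=\sqrt\phi\,\Big(\frac{\mathcal L_u\phi}{2\phi}-\frac{P'^2}4\Big).\tag{5.8}$$

*Choice of parameters.* By (5.4), (5.5) and (5.8), there is $C_1\ge2/\ell(1)$, independent of $N,\eta,\zeta$, such that
$$|\alpha_0\tilde\beta|\le C_1,\qquad -(\mathcal L_0+\alpha_0\tilde\beta)\sqrt\phi\ge\sqrt\phi\,\big(\tfrac14P'^2-C_1\big)$$
on $\{H_0>0\}$ for large $y$. Set $\eta=\epsilon/(8C_1)$. Choose $N$ so large that
$$\eta\big(\tfrac14P'^2-C_1\big)\ge9\qquad\text{wherever }0<\phi\le1-\epsilon/8 .$$
This is possible because $|P'|\ge c(\epsilon)N$ there.

Next choose $a>0$ such that $\phi\ge1-\epsilon/8$ and $|f|\le1$ on $[-a,a]$. On this interval $k>1$, so $\xi(b_2+\xi)\ge0$ when $u=0$. Take an even $\zeta\in C_c^\infty(-a,a)$ such that, for some $a_1>0$,
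$$\xi\zeta'\ge0,\qquad \zeta''\ge-\frac\epsilon{16},\qquad |\xi\zeta'|+C_1|\zeta|\le\frac\epsilon{16},\qquad \zeta''=8\text{ on }[-a_1,a_1].$$
To obtain it, let $\zeta'$ rise with slope $8$ on a very short interval and then return slowly to zero. For $u=0$, the contribution of $\zeta$ to (5.7) is at least $\zeta''-\epsilon/16\ge-\epsilon/8$. The contribution of $\eta\sqrt\phi$ is also at least $-\epsilon/8$.

*The control $0$.* We claim that $\mathcal A_0H_0>0$ on $\{H_0>0\}$ for large $y$.

If $|\xi|\le a_1$, the bracket in (5.7) is at least $-5$, while $\zeta''=8$. So the claim holds there.

If $|\xi|>a_1$, then $|k|\omega\le C|\phi'|\omega\le C/y$ by (5.2). Hence $\alpha_0=2\phi-1+o(\phi)$, and the bracket equals
$$\phi\,\big(2\epsilon-4(1+\epsilon)(1-\phi)\big)+o(\phi).$$
Where $\phi\ge1-\epsilon/8$, the right side of (5.7) is thus at least $\frac78\epsilon-\frac14\epsilon-o(1)$. Where $\phi<1-\epsilon/8$, we have $\zeta=0$, and the right side is at least $9\sqrt\phi-8\phi-o(\phi)$. This proves the claim.

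*The control $1$.* By (5.4) and (5.8), $\mathcal L_1\sqrt\phi\le o(1)$ on $\{H_0>0\}$. On the support of $\zeta$ we have $|f|\le C\xi^2$, $|\zeta'|\le C|\xi|$ and $|\phi'|\ge c|\xi|^3$. Therefore $|(b_2+\xi)\zeta'|\le|f\zeta'/\phi'|\le C$. It follows that $\mathcal A_1H_0\ge-Cgy^2$ on $\{H_0>0\}$ for large $y$.

*Conclusion.* Let both estimates hold for $y\ge y_0\ge2$, and take $C_0>\sup_{2\le y\le y_0+1}H_0^+$. Let $\Theta$ be smooth and convex, with $\Theta=0$ on $(-\infty,C_0]$ and $\Theta'=1$ on $[C_0+1,\infty)$. Set $H=\Theta(H_0)$, extended by zero. The stated size bounds follow from $q\ge0$ and the boundedness of $q$.

Convexity gives $\mathcal A_uH\ge\Theta'(H_0)\mathcal A_uH_0$. So $\mathcal A_0H\ge0$ and $\mathcal A_1H\ge-C\vartheta gy^2$. Since $q(0)<\ell(1)$, we have $H_0(y,0)\to\infty$, and thus $\mathcal A_0H\not\equiv0$. Choose a nonzero $h\in C_c$ with $0\le h\le1\wedge\mathcal A_0H$, and use $\mathcal A_u=(1-u)\mathcal A_0+u\mathcal A_1$. ∎

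**Theorem 5.1.** *Let $d\ge2$ and $\gamma>2$, and let $L$ be a gauge with $2L(1)>1$. There is a model with $\sigma=\sqrt2I$, $\nu=0$, $r=|x|^2$ and smooth drift of linear growth, such that:*

(a) *every stationary Markov control is stable;*

(b) *Assumptions 2.1 and 2.2 hold with $F=1+|x|^2$, the gauge $L$, and $\kappa=2$;*

(c) *$e(R)\ge c\,e^{-\gamma\Lambda(S_R)}$ for all large $R$.*

*In particular, $\inf_Re(R)>0$ if (1.1) fails.*

*Proof.* Use the construction with $\delta>0$ and $2(1+\epsilon)^2\le\gamma$. Only (c) remains to be shown.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_n(y)=\chi(y/n)$. The functions $\chi_nZ$ and $\chi_nH$ are compactly supported in $(y,\xi)$, and $b_1,b_2$ do not depend on $x'$. Hence $\pi(\mathcal A(\chi_nZ))=\pi(\mathcal A(\chi_nH))=0$ for all $\pi\in\mathscr G$.

Let $\pi\in\mathscr G_R$. On $\{y\ge R\}$ the control is $1$, and (5.5) gives $|b_1|Z\le Cy^3$ there. For large $n\ge R$ we thus have, $\pi$-a.e.,
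$$|\mathcal A(\chi_nZ)-\chi_n\mathcal AZ|+g^{-1}|\mathcal A(\chi_nH)-\chi_n\mathcal AH|\le Cy^2\mathbf 1_{\{n\le y\le2n\}}.\tag{5.9}$$
Letting $n\to\infty$ and using (5.6), we obtain $\pi(\mathcal AZ)=0$. A radial cutoff likewise gives $\pi(\mathcal A|x|^2)=0$, for every $\pi\in\mathscr G$. By (5.3),
$$\pi(r)=d+\delta\,\pi(u\vartheta y^2),\qquad \pi\in\mathscr G_R.\tag{5.10}$$

Now take $R$ so large that $\chi_R=1$ on the support of $h$. Lemma 5.1 and (5.9) with $n=R$ give
$$0=\pi(\mathcal A(\chi_RH))\ge\pi(h)-Cg(2R)\,\pi(u\vartheta y^2).$$
The set $\mathscr G$ is compact, and every invariant measure has full support. So $\inf_{\mathscr G}\pi(h)>0$. Since $\varrho_*\le d$, (5.10) yields $e(R)\ge c/g(2R)$. Finally, (5.1) gives
$$g(2R)\le Cg(R)\le Ce^{2(1+\epsilon)^2\Lambda(R^2)}\le Ce^{\gamma\Lambda(S_R)} .\qquad∎$$

With $\delta=0$, enlarging the ball brings no improvement at all.

**Corollary 5.1.** *Suppose that (1.1) fails, and take $\delta=0$ in the construction. Then $\pi(r)=d$ for every $R$ and every $\pi\in\mathscr G_R$, whereas $\varrho_*<d$.*

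*Proof.* The first assertion is (5.10), whose proof did not use $\delta>0$.

Let $\pi_0$ be the occupation measure of the control $0$. Since (1.1) fails, $g$ is bounded. The cutoffs $\tilde\chi_n(y):=-\int_y^\infty g\chi_n'$ converge boundedly to $g(\infty)$. Expand the identities $\pi_0(\mathcal A_0(\chi_nH))=\pi_0(\mathcal A_0(\tilde\chi_nZ))=0$, and use the size bounds of Lemma 5.1. Up to errors $O(\pi_0(y^2\mathbf 1_{\{y\ge n\}}))$, which tend to zero, the three quantities
$$\pi_0(\chi_n\mathcal A_0H),\qquad -\pi_0(\chi_n'b_1gZ),\qquad \pi_0(\tilde\chi_n\mathcal A_0Z)$$
are equal. Letting $n\to\infty$ gives $0<\pi_0(h)\le g(\infty)\,\pi_0(\mathcal A_0Z)$. By (5.3), $\pi_0(\mathcal A_0Z)=d-\pi_0(r)$. ∎

*Remark 5.1.* In Corollary 5.1, the function $\Gamma\ge0$ solves the ergodic HJB equation with constant $d$. The minimizing selector $u\equiv1$ has ergodic cost exactly $d$, yet it is not optimal. For bounded near-monotone costs this is impossible by [3, Theorem 1.1]. The extension to control-independent costs suggested in the last section of [3] therefore fails.

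## 6. Models with Lipschitz data

**Assumption 6.1.** Assumptions 2.1 and 2.2 hold with a constant gauge and $F\ge c|x|^m$. The matrix $\sigma$ is constant, $b$ is globally Lipschitz in $x$ uniformly in $u$, and $r$ satisfies (3.1).

This covers Example 3.2, and it is in force in this section. Under it, $V$, $V_\circ$ and $|V_*|$ are at most $C(1+|x|^m)$.

For a measurable path $u(\cdot)$, let $x^u$ solve $\dot x^u=b(x^u,u)$ with $x^u_0=x$. Put $\Xi_t:=1+\sup_{t'\le t}|\sigma W_{t'}+J_{t'}|$. Under any control $U$, Gronwall's inequality gives pathwise
$$\sup_{[0,t]}|X-x^U|\le C_t\Xi_t,\qquad \sup_{[0,t]}|X|\le C_t(|x|+\Xi_t).\tag{6.1}$$
So replacing $X$ by $x^U$ in $\int_0^tr$, in $\int_0^t|X|^m$, or in $|X_t|^m$ produces an error of at most $C_t(|x|^{m-1}\Xi_t+\Xi_t^m)$. The mean of this error is $o(|x|^m)$.

Apply Itô's formula under a deterministic control, using (4.1) and Assumption 2.2(ii). As $|x|\to\infty$, we obtain
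$$V_*(x)\le\int_0^tr(x^u,u)+C|x^u_t|^m+o(|x|^m),\tag{6.2}$$
$$c\int_0^t|x^u|^m\le C|x|^m+\int_0^tr(x^u,u)+o(|x|^m).\tag{6.3}$$
Here $c,C$ do not depend on $t$. The errors are uniform in $u(\cdot)$ and locally uniform in $t$. Both inequalities can therefore be applied to each sample path of a random control.

**Lemma 6.1.** *There is $t_0$ such that*
$$\mathbb P^{v_*}_x\big(|X_t|>|x|/4\text{ for all }t\le t_0\big)\to0\qquad\text{as }|x|\to\infty .$$

*Proof.* Fix $n\ge1$. By (4.2), there is $t\in[n,2n]$, depending on $x$, with $\mathbb E_x|X_t|^m\le C|x|^m/n+C$. Let $Q=\int_0^tr(X,v_*(X))$.

Itô's formula for $V_*$ bounds $\mathbb E_x[Q-V_*(x)]$ by $(C/n+o(1))|x|^m$. Inequality (6.2), applied pathwise, gives the same bound for $\mathbb E_x(V_*(x)-Q)^+$. Adding the two bounds and using Markov's inequality, we get
$$\mathbb P_x\big(Q>V_*(x)+|x|^m\big)\le C/n+o(1).$$
By (6.3), there is then a constant $C_2$, independent of $n$, such that
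$$\limsup_{|x|\to\infty}\mathbb P_x\Big(\int_0^n|X|^m>C_2|x|^m\Big)\le\frac Cn .$$
Take $t_0>4^mC_2$. The event in the lemma is contained in the last event for every $n\ge t_0$. Let $n\to\infty$. ∎

**Theorem 6.1.** *Grant Assumption 6.1. For every $N>0$ there is $C$ such that, for all large $R$,*
$$e(R)\le C\Big(R^{-N}+\int|z|^m\Big(1\wedge\frac{|z|}R\Big)^N\nu(dz)\Big).$$

*Proof.* Let $f_R(s)=s^m(1\wedge s/R)^N$, and let $\epsilon_R$ denote the expression in the outer parentheses. The function $f_R$ is nondecreasing. It satisfies $f_R(s/4)\le f_R(s)/4$, and $f_R(\lambda s)\le\lambda^{m+N}f_R(s)$ for $\lambda\ge1$. Hence
$$f_R(s_1+\dots+s_n)\le n^{m+N}\sum_if_R(s_i).$$
Conditioning on the number of jumps gives $\mathbb Ef_R(\Xi_t)\le C_t\epsilon_R$.

Work under $v_*$, and let $\tau=t_0\wedge\inf\{t:|X_t|\le|X_0|/4\}$. By Lemma 6.1 and (6.1), there is $r_0$, independent of $R$, such that for $|x|\ge r_0$,
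$$\mathbb E_xf_R(|X_\tau|)\le\tfrac12f_R(|x|)+C\epsilon_R,\qquad \mathbb E_x|X_\tau|^m\le|x|^m-1 .$$
Also, by (6.1), $\mathbb E_x\sup_{t\le t_0\vee1}f_R(|X_t|)\le C(f_R(|x|)+\epsilon_R)$ for all $x$.

Choose the set $D$ of Section 4 to contain $B_{r_0}$, and start from $x\in D$. Let $\tau^0=1$, and let $\tau^1,\tau^2,\dots$ be the successive iterates of $\tau$ after time $1$. Let $K$ be the first index with $|X_{\tau^K}|<r_0$. Then $T\le\tau^K$. The second displayed inequality gives $\mathbb E_xK\le\mathbb E_x|X_1|^m\le C$. The first gives
$$\mathbb E_x\sum_{i<K}f_R(|X_{\tau^i}|)\le2\,\mathbb E_xf_R(|X_1|)+C\epsilon_R\,\mathbb E_xK\le C\epsilon_R .$$
Therefore $\mathbb E_x\sup_{t\le T}f_R(|X_t|)\le C\epsilon_R$.

For $s=S_R/2$ and large $R$, we have $|X_{\tau_s}|\ge cR$, so $\Psi(F(X_{\tau_s}))\le Cf_R(|X_{\tau_s}|)$. Apply Lemma 4.2 with the point mass at $s$. ∎

For the networks of Example 3.2, let $y^u$ solve the fluid equation $\dot y^u=b_\infty(y^u,u)$ with $y^u_0=\theta$. Define
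$$\mathcal J(u):=\int_0^\infty r(y^u_t,u_t)\,dt,\qquad \mathcal J_*:=\inf_{u(\cdot)}\mathcal J(u).$$

**Theorem 6.2.** *In the setting of Example 3.2, suppose that $\mathcal J(\bar u)>\mathcal J_*$. Then, for all large $R$,*
$$e(R)\ge c\int_{|z|\ge CR}|z|^m\,\nu(dz).$$
*If, in addition, $\nu(|z|>s)\asymp s^{-q}$ as $s\to\infty$ for some $q>m\vee2$, then $e(R)\asymp R^{m-q}$.*

*Proof.* We may assume $\nu\neq0$. Let $G:=\mathcal AV_*+r-\varrho_*$, which is nonnegative by (4.1). It suffices to consider $\pi\in\mathscr G_R$ whose cost is at most that of $\bar u$. For such $\pi$ we have $\pi(|x|^m)\le C$.

By (6.1), the associated stationary process satisfies $\mathbb E\sup_{[0,1]}|X|^m\le C$. Itô's formula thus gives $\pi(G)=\pi(r)-\varrho_*$. It also follows that there are $r_1,c_1>0$, independent of $\pi$ and $R$, such that with probability at least $c_1$ the first jump occurs before time $1$ and starts from $B_{r_1}$.

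Consider starting points $x\in s\theta+B_{r_1}$ with $s\to\infty$. Then $|x^u-sy^u|\le C_t$ on $[0,t]$. By (6.3), $\mathcal J(u)<\infty$ implies $\int_0^\infty|y^u|^m<\infty$, and so $\liminf_{t\to\infty}|y^u_t|=0$. Hence (6.2) gives
$$V_*(x)\le(\mathcal J_*+o(1))s^m.\tag{6.4}$$
Itô's formula for $V$ under $\bar u$ shows in the same way that $\mathcal J(\bar u)<\infty$.

Let $C_3$ satisfy $V_*\ge-C_3(1+|x|^m)$. We can then choose $t$ and $c_2>0$ with
$$\int_0^tr(y^{\bar u},\bar u)-C_3|y^{\bar u}_t|^m\ge\mathcal J_*+2c_2 .$$
Since $b_\infty$ is Lipschitz and vanishes at the origin, $2c_3:=\min_{[0,t]}|y^{\bar u}|$ is positive.

Let $s\ge R/c_3$, with $R$ large. On $\{\Xi_t\le\sqrt s\}$, the process started at $x$ stays within $C\sqrt s$ of $sy^{\bar u}$ up to time $t$, and so never enters $B_R$. On the complement of this event, $\int_0^tr+V_*(X_t)$ has expectation at least $-o(s^m)$, by (6.1). Using (6.4), we obtain
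$$\mathbb E_x\int_0^tG=\mathbb E_x\Big[\int_0^tr+V_*(X_t)\Big]-V_*(x)-\varrho_*t\ge c_2s^m .$$

The size of the first jump is independent of its time and of the preceding path. The strong Markov property at that jump therefore gives
$$(t+1)\,\pi(G)\ge\frac{c_1c_2}{\nu(\mathbb R^d)}\int_{|z|\ge R/c_3}|z|^m\,\nu(dz).$$
This is the lower bound. For the last assertion, use Theorem 6.1 with $N>q-m$. ∎

**Example 6.1.** Take the two-class 'V' network of [4, Example 3.2], with unit service rates, abandonment rates $0$ and $1$, and $m>1$. Let $\bar u=(0,1)$, under which the process is of Ornstein–Uhlenbeck type. Write the queueing cost as $(a_1u_1^m+a_2u_2^m)\big((x_1+x_2)^+\big)^m$, with $a_1,a_2>0$.

Under a constant control $u$, the total fluid decays at rate $u_2$. Hence
$$\mathcal J(u)=(\theta_1+\theta_2)^m\,\frac{a_1u_1^m+a_2u_2^m}{m\,u_2}.$$
For $u=(h,1-h)$, this equals $\mathcal J(\bar u)\big(1-(m-1)h+o(h)\big)$ as $h\downarrow0$. So $\bar u$ is not fluid optimal, and Theorem 6.2 applies for all cost weights.
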